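\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Optimal Order of Model Reduction for Dissipative Linear Switched Systems and the Price of Quadratic Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the growth rate of the worst-case order needed to approximate a dissipative linear switched system in $L_2$ gain. The systems are continuous-time, single-input single-output and of any dimension, with matrices bounded by a sufficiently large constant. They switch at integer times, along any shift-invariant set of mode sequences of entropy $h>0$. For a small fixed error on a horizon $T$, the order is $e^{hT/2+o(T)}$ if the reduced model must carry a quadratic Lyapunov function of bounded gain, and Krylov projection attains it. Without this requirement the order drops to the square root, $e^{hT/4+o(T)}$, which a new sketching method attains. For decay rate $\lambda>0$ and error $\eps$ on the infinite horizon, the two orders are $\eps^{-\gamma/2+o(1)}$ (with the same decay certified) and $\eps^{-\max\{\gamma/4,\,2\gamma/(\gamma+4)\}+o(1)}$, where $\gamma=h/\lambda$. Under a minimum dwell time, the factor two between the finite-horizon exponents persists in the limit of stiff systems. Under arbitrary switching, we exhibit systems with stable approximations of polynomial order whose certified approximations all have exponential order or exponential gain.
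\end{abstract}

\section{Introduction}

A linear switched system (LSS) consists of finitely many linear systems on a common state space and an external signal that selects the active one. Model reduction asks for an LSS with fewer states whose output stays close to the original one, for all inputs and all admissible switching signals.

Ba\c{s}tu\u{g}, Petreczky, Wisniewski and Leth \cite{source} extended moment matching to LSSs by projecting onto Krylov spaces indexed by a \emph{nice selection} of words. They left open how long such a model stays accurate, and which selection suits a given set of switching sequences. Both questions lead to a more basic one: how many states does \emph{any} method need?

\textbf{Contribution of the paper}
We answer this question, at the level of exponents, for dissipative single-input single-output LSSs with bounded matrices. The answer depends on whether the reduced model must carry a \emph{quadratic certificate}, that is, a common quadratic Lyapunov function for which its input and output maps are bounded.

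Suppose first that switching occurs at integer times, along a shift-invariant set of sequences of entropy $h>0$, and that the bound on the matrices is large enough. With $r$ states and a small fixed error, the longest horizon that can be guaranteed is
\[
(2+o(1))\frac{\log r}{h}\quad\text{or}\quad(4+o(1))\frac{\log r}{h},
\]
with or without a certificate of bounded gain, respectively (Theorem~\ref{th:finite}). Orthogonal Krylov projection attains the first value, so it is optimal among certified methods. A new method attains the second. It compresses the state once, in the middle of the switching sequence, and realizes the two halves separately. For exponentially stable systems we find both exponents on the infinite horizon, and one of them has a phase transition (Theorem~\ref{th:infinite}). For real switching instants with a minimum dwell time we find the finite-horizon exponents to leading order in the stiffness (Theorem~\ref{th:dwell}).

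On individual systems the price of a certificate can be exponential, and this holds under arbitrary switching (Theorem~\ref{th:gap}).

\textbf{Motivation}
For one mode a certificate costs nothing, since the bounded real lemma supplies one for every stable model. For LSSs, balanced truncation and orthogonal projection produce certificates by construction, and balanced truncation has been suspected of being very conservative \cite{bt}. Matching upper and lower bounds show how much of the order is due to the problem, how much to the certificate, and how much to the algorithm.

\textbf{Related work}
Exact matching under restricted switching is treated in \cite{source,cdc}. An a priori bound for nice selections of bilinear systems, useful for short times, is given in \cite{bilinear}. Balanced truncation has $L_2$ error bounds in terms of generalized singular values \cite{bt,gosea,pontes}, and there are $\ell_2$ bounds for weighted automata \cite{sva}. These results bound the error of particular methods. They do not identify the best possible order. Decay rates pass to exact minimal realizations \cite{stab}, whereas our results concern approximate ones.

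Several of our tools come from other areas. Random projections give entrywise low-rank approximations of matrices \cite{srebro}. Budzinskiy \cite{budz} sketches every link of a tensor train, with an error proportional to the Frobenius norms of the factors. Cuchiero et al.\ \cite{cuchiero} sketch the state at every step, under a contraction condition that involves the norm of the sketch. Sketching only once avoids both dependences. Lower bounds by counting sign patterns go back to \cite{warren,afr}. Lemma~\ref{lem:rac} is a variant of the bounds on quantum random access codes \cite{antv,nayak}, and its proof follows the square-root measurement argument of \cite{kt}. The exponential gap between quantum and deterministic automata in \cite{antv} is an antecedent of Theorem~\ref{th:gap}, whose example uses small-bias sets \cite{naor}.

\textbf{Outline}
Section~\ref{s:prelim} fixes notation. Section~\ref{s:lss} states the problem and the theorems, and Section~\ref{s:back} collects facts on realizations. Sections~\ref{s:krylov} and~\ref{s:sketch} present the two methods, and Section~\ref{s:lower} proves their optimality. Section~\ref{s:example} proves Theorem~\ref{th:gap}. The Appendix proves Theorem~\ref{th:dwell}.

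\section{Preliminaries: notation and terminology}\label{s:prelim}

The set $Q$ of modes has $D\ge2$ elements. For a word $w=q_1\cdots q_n$ and matrices $F_q$, write $F_w=F_{q_n}\cdots F_{q_1}$, with the identity for the empty word. A language is \emph{factor-closed} if it contains all contiguous subwords of its words.

The symbol $|\cdot|$ denotes Euclidean norm, length or cardinality. The spectral norm is $\|\cdot\|$ and the Schatten norms are $\|\cdot\|_p$. A \emph{contraction} has spectral norm at most one. Over a finite set, $\E$ is the uniform average. Constants in $O(\cdot)$ and $o(\cdot)$ may depend on the parameters that a statement holds fixed, but never on the system being reduced or on its dimension.

Besides the inequalities of Hoeffding and Kolmogorov, we use three published results.

(T1) \cite{jl,srebro} Given $m$ pairs of vectors $(x_i,y_i)$ and $0<\theta\le1$, there is a matrix $S$ with $O(\theta^{-2}\log 2m)$ rows such that $|\langle Sx_i,Sy_i\rangle-\langle x_i,y_i\rangle|\le\theta|x_i||y_i|$ for all $i$. A scaled Gaussian matrix works with probability at least $1/2$.

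(T2) \cite{warren} If $m\ge d$, then $m$ real polynomials of degree at most $k$ in $d$ variables take at most $(4ekm/d)^d$ sign patterns in $\{-1,1\}^m$.

(T3) \cite[Theorem 1.5]{tropp} Let a matrix with at most $m$ rows and $m$ columns have independent uniform signs in prescribed positions, at most $k$ in each row and column, and zeros elsewhere. Its norm is at most $\sqrt{2k\log4m}$ with probability at least $1/2$.

\section{Linear switched systems}\label{s:lss}

\begin{Definition}[LSS]
An LSS $\Sigma=(A_q,B_q,C_q)_{q\in Q}$ is a system
\[
\dot x=A_{\sigma(t)}x+B_{\sigma(t)}u,\quad x(0)=0,\quad y=C_{\sigma(t)}x,
\]
with real matrices, scalar $u$ and $y$, and a piecewise constant switching signal $\sigma$. Its \emph{order} is the dimension of $x$. It is \emph{quadratically stable} if $A_q^\T P+PA_q\prec0$ for some $P\succ0$ and all $q$.
\end{Definition}

The output is $y(t)=\int_0^tg(t,s)u(s)\,ds$, with the \emph{kernel} $g(t,s)=C_{\sigma(t)}\Phi(t,s)B_{\sigma(s)}$, where $\Phi$ is the transition matrix. We ignore the null set where $s$ or $t$ is a switching instant. On $[s,t]$ the signal consists of \emph{runs} $\mu=(q_1,t_1)\cdots(q_k,t_k)$ with $q_i\ne q_{i+1}$, and
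\[
\Phi(t,s)=e^{A_{q_k}t_k}\cdots e^{A_{q_1}t_1}.
\]
The runs $2,\dots,k-1$ are \emph{interior}.

Fix a set of admissible signals and a horizon $T\in(0,\infty]$. The \emph{error} of an LSS $\bar\Sigma$ is the supremum of $\|y-\bar y\|_{L_2[0,T]}$ over admissible signals and inputs with $\|u\|_{L_2[0,T]}\le1$. By Young's inequality, if $|g(t,s)-\bar g(t,s)|\le\psi(t-s)$ for all admissible signals, then the error is at most $\int_0^T\psi$.

\begin{Definition}[Dissipative class]
For $\lambda\ge0$, the class $\cC(\lambda,L)$ consists of the LSSs of any order with $A_q+A_q^\T\preceq-2\lambda I$, $\|A_q\|\le L$, $\|B_q\|\le1$ and $\|C_q\|\le1$ for all $q$.
\end{Definition}

\begin{Definition}[Quadratic certificate]
An LSS has a \emph{certificate of rate $\lambda$ and gain $M$} if, after a change of coordinates, there are $M_1,M_2$ with $M_1M_2\le M$ such that in every mode $q$:
\begin{enumerate}
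\item $\|e^{A_qt}\|\le e^{-\lambda t}$ for $t\ge0$;
\item every input with $\|u\|_{L_2[0,1]}\le1$ steers the zero state to $|x(1)|\le M_1$;
\item every free response with $|x(0)|\le1$ has $\|y\|_{L_2[0,1]}\le M_2$.
\end{enumerate}
\end{Definition}

\begin{Remark}\label{rem:cert}
The standard methods produce certificates.
\begin{itemize}
\item An \emph{orthogonal projection} $(V^\T A_qV,V^\T B_q,C_qV)$, with $V^\T V=I$, stays in $\cC(\lambda,L)$. It has rate $\lambda$ and gain $1$.
\item The \emph{bounded real inequality} $\frac{d}{dt}x^\T Px\le M^2u^2-y^2$, with one $P\succ0$ for all modes, gives rate $0$ and gain $M$.
\item Balanced truncation \cite{bt} returns a model with a diagonal Gramian $\Lambda$ such that $\frac d{dt}x^\T\Lambda^{-1}x\le u^2$, and $\frac d{dt}x^\T\Lambda x\le-y^2$ when $u=0$. The norm $(x^\T\Lambda x)^{1/2}$ gives rate $0$ and gain $\|\Lambda\|$, the largest generalized singular value.
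\end{itemize}
\end{Remark}

\begin{Problem}
Determine $r(T,\eps)$, the least $r$ such that every $\Sigma\in\cC(\lambda,L)$ has an approximation of order at most $r$ and error at most $\eps$. Determine also $r_M(T,\eps)$, $M\ge1$, for which the approximation must have a certificate of rate $\lambda$ and gain $M$.
\end{Problem}

\begin{Definition}[Clocked switching]
Let $\mathcal X$ be a nonempty set of sequences $q_1q_2\cdots$ that is closed under deletion of the first letter. The admissible signals are $\sigma(t)=q_i$ for $t\in(i-1,i]$, with $q_1q_2\cdots\in\mathcal X$. Let $\cL$ be the factor-closed language of prefixes of these sequences, and $\cL_n$ its words of length $n$. The \emph{entropy} is $h=\lim_n n^{-1}\log|\cL_n|$.
\end{Definition}

Since $|\cL_{n+m}|\le|\cL_n||\cL_m|$, the limit exists and
\begin{equation}\label{eq:omega}
e^{hn}\le|\cL_n|\le\omega(N)e^{hn}\quad(n\le N),
\end{equation}
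where $\omega(N)=\max_{n\le N}|\cL_n|e^{-hn}=e^{o(N)}$. If all sequences are allowed, then $h=\log D$ and $\omega=1$.

\begin{Theorem}[Finite horizon]\label{th:finite}
Consider clocked switching with $h>0$. Fix $\lambda=0$, $L\ge\pi$, $0<\eps\le1/5$ and $M\ge1$. As $T\to\infty$,
\[
r(T,\eps)=e^{hT/4+o(T)},\qquad r_M(T,\eps)=e^{hT/2+o(T)}.
\]
\end{Theorem}

\begin{Theorem}[Infinite horizon]\label{th:infinite}
Consider clocked switching with $h>0$. Fix $\lambda>0$, $L\ge\pi+\lambda$ and $M\ge1$, and put $\gamma=h/\lambda$. As $\eps\to0$,
\[
r(\infty,\eps)=\eps^{-\kappa(\gamma)+o(1)},\qquad r_M(\infty,\eps)=\eps^{-\gamma/2+o(1)},
\]
where
\[
\kappa(\gamma)=\begin{cases}2\gamma/(\gamma+4),&\gamma\le4,\\ \gamma/4,&\gamma\ge4.\end{cases}
\]
If the certificate of gain $M$ need only have rate $0$, the worst-case order is still at least $\eps^{-\gamma/2+6+o(1)}$.
\end{Theorem}

The condition on $L$ lets a mode perform any rotation within one clock period. Only the lower bounds use it.

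\begin{Theorem}[Dwell time]\label{th:dwell}
Admit all signals whose switching instants are real numbers at least $1$ apart. Fix $D$, $\lambda=0$ and $M\ge1$, and let $0<\eps\le1/(2L)$. The lower and upper limits of $T^{-1}\log r(T,\eps)$ as $T\to\infty$ are both $(\frac14+o(1))\log L$ as $L\to\infty$. Those of $T^{-1}\log r_M(T,\eps)$ are both $(\frac12+o(1))\log L$.
\end{Theorem}

In these three theorems, quadratically stable models attain the bounds on $r$, and orthogonal projections attain those on $r_M$.

\begin{Theorem}[Exponential gap]\label{th:gap}
Admit all switching signals and let $T=\infty$. For every large $m$ there is a two-mode LSS $\Sigma_m\in\cC(0,2)$, satisfying the bounded real inequality with $P=I$ and $M=1$, such that:
\begin{enumerate}
\item for every $0<\eps\le1$, it has a quadratically stable approximation of order $O(m^6/\eps^2)$ and error at most $\eps$;
\item every approximation with error at most $1/8$ and a certificate of rate $0$ and gain $2^m$ has order greater than $2^{m-3}$.
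\end{enumerate}
\end{Theorem}

\section{Background on Markov parameters and realizations}\label{s:back}

The Markov parameters of a discrete-time LSS are the numbers $c^\T F_wb$. We treat each length $|w|$ separately.

\begin{Definition}[Layered realization]
Let $f$ be a real function on the words of length $n$ over a finite alphabet. A \emph{layered realization} of $f$ consists of a Euclidean space $X_0\oplus\dots\oplus X_n$, vectors $b\in X_0$, $c\in X_n$, and linear maps $F_q$ with $F_qX_j\subseteq X_{j+1}$ and $F_qX_n=0$, such that $f(w)=c^\T F_wb$. Its \emph{width} is $\max_j\dim X_j$. The width of $f$ is the least such width. We call $f$ \emph{contractive} if it has a layered realization with $\|F_q\|,|b|,|c|\le1$.
\end{Definition}

The matrices $F_q$ are strictly lower triangular, and $c^\T F_wb=0$ when $|w|\ne n$.

\begin{Lemma}\label{lem:layer}
Write words of length $n=n_1+n_2$ as $vv'$ with $|v|=n_1$.
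\begin{enumerate}
\item Let $f(vv')=y(v')^\T x(v)$, where $x,y$ take values in $\R^\ell$ and vanish outside a factor-closed language with $m_j$ words of length $j$. Then $f$ has width at most
\[
\max_{i=1,2}\ \max_{0\le j\le n_i}\min\{m_j,\ \ell\,m_{n_i-j}\}.
\]
\item If $n_1,n_2\ge1$ and the matrix $Z=[f(vv')]_{v',v}$ is a contraction, then $f$ is contractive.
\end{enumerate}
\end{Lemma}

\begin{proof}
1) The width is at most the largest rank of the Hankel matrices $[f(ww')]_{w,w'}$ with $|w|=j$, $0\le j\le n$ \cite{nisan}. Indeed, let $X_j$ be the row space, let $F_q$ send $\phi$ to $\phi(q\,\cdot)$, let $b=f$, and let $c$ evaluate at the empty word.

For $j\le n_1$ at most $m_j$ rows are nonzero. The columns lie in the span of the functions $w\mapsto x_i(wz)$, where $i\le\ell$ and $z$ is a word of the language of length $n_1-j$. So the rank is at most $\min\{m_j,\ell m_{n_1-j}\}$. The case $j\ge n_1$ is symmetric.

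2) Index basis vectors by words. In the first $n_1$ steps, the letter $q$ sends $e_w$ to $e_{wq}$, and we compose the last of these steps with $Z$. In the remaining steps, $q$ sends $e_{qw}$ to $e_w$, and it sends $e_{q'w}$ to $0$ for $q'\ne q$. All these maps are contractions.
\end{proof}

For the upper bounds, fix $\Sigma\in\cC(\lambda,L)$ and $0<\delta\le1/2$, and put $F_q=e^{A_q}$. There are two cases:
\begin{itemize}
\item[(F)] $\lambda=0$, $T<\infty$ and $N=\lceil T\rceil$;
\item[(I)] $\lambda>0$, $T=\infty$ and $N=\lceil\lambda^{-1}\log(1/\delta)\rceil$.
\end{itemize}
Under clocked switching, a segment with $k\ge2$ runs has
\begin{equation}\label{eq:runs}
\Phi(t,s)=e^{A_{q_k}t_k}F_we^{A_{q_1}t_1},\quad w=q_2^{t_2}\cdots q_{k-1}^{t_{k-1}}\in\cL .
\end{equation}
The next lemma deals with the two outer factors.

\begin{Lemma}\label{lem:exp}
There are $a>0$ and $K=O(N+\log(1/\delta))$ such that
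\[
E_q(t)=e^{-at}\sum_{j=0}^K\frac{t^j}{j!}(A_q+aI)^j
\]
satisfies $\|E_q(t)-e^{A_qt}\|\le\delta$ for $0\le t\le T$.
\end{Lemma}

\begin{proof}
In case (F) take $a=1$. The omitted terms have total norm at most $2^{-K}e^{2(L+1)T}$. In case (I) take $a=L^2/\lambda$. Then $\|A_q+aI\|^2\le L^2-2a\lambda+a^2=\varrho^2a^2$, where $\varrho^2=1-\lambda^2/L^2<1$. The omitted terms have total norm at most $\varrho^K$ for all $t\ge0$.
\end{proof}

\section{Model reduction by Krylov projection}\label{s:krylov}

It suffices to represent the first half of every trajectory and the first half of every adjoint trajectory.

\begin{Lemma}\label{lem:proj}
Let $V^\T V=I$ and $\tau>0$. Suppose that, for all admissible signals and $0\le s\le t\le T$ with $t-s\le\tau/2$, the vectors $\Phi(t,s)B_{\sigma(s)}$ and $\Phi(t,s)^\T C_{\sigma(t)}^\T$ lie within $\delta'$ of $\operatorname{im}V$. Then the orthogonal projection of $\Sigma$ by $V$ satisfies $|g-\bar g|\le2(1+L\tau)\delta'$ whenever $t-s\le\tau$.
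\end{Lemma}

\begin{proof}
Let $x(\cdot)=\Phi(\cdot,s)B_{\sigma(s)}$ and let $\bar x$ be its reduced counterpart. The difference $e=V^\T x-\bar x$ starts at zero and satisfies
\[
\dot e=\bar A_\sigma e+V^\T A_\sigma(I-VV^\T)x .
\]
The reduced flow is a contraction. At the midpoint of $[s,t]$ we therefore have $|x-V\bar x|\le(1+L\tau)\delta'$. The same bound holds for the adjoint states $z,\bar z$, started at $t$. Now $g=z^\T x$ and $\bar g=(V\bar z)^\T V\bar x$, and all four vectors have norm at most one.
\end{proof}

\begin{Proposition}\label{pr:krylov}
Under clocked switching, in cases (F) and (I), some orthogonal projection of $\Sigma$ has error $O(N^2\delta)$ and order $O(K^2N\omega(N)e^{hN/2})$.
\end{Proposition}

\begin{proof}
Let $\operatorname{im}V$ be spanned by the Krylov vectors
\[
A_{q'}^iF_wA_q^jB_q,\qquad(C_{q'}A_{q'}^iF_wA_q^j)^\T,
\]
where $q,q'\in Q$, $i,j\le K$, $w\in\cL$ and $|w|\le N/2$. The bound on the order follows from \eqref{eq:omega}. By \eqref{eq:runs} and Lemma~\ref{lem:exp}, Lemma~\ref{lem:proj} applies with $\tau=N$ and $\delta'=3\delta$. Lags $t-s\le N$ thus contribute $O(N^2\delta)$ to the error. Longer lags occur only in case (I), where they contribute at most $\int_N^\infty2e^{-\lambda t}dt\le2\delta/\lambda$.
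\end{proof}

The words used here form a nice selection, in the sense of \cite{source}, for the sampled matrices $F_q$. We have enlarged it by Krylov vectors of the $A_q$ at both ends.

\section{Model reduction by sketching}\label{s:sketch}

With about $D^n$ states, one-sided moment matching reproduces the Markov parameters up to length $n$, and two-sided moment matching reproduces them up to length $2n$ \cite{source}. For contractions, the next proposition approximates them up to length $4n$, with only polynomially more states.

\begin{Proposition}\label{pr:sketch}
Let $F_q$ be contractions, let $|b|,|c|\le1$ and $0<\theta\le1$. For every $n$ there is a function $\hat f$ with $|\hat f(w)-c^\T F_wb|\le\theta$ on $\cL_n$ and with width
\[
O\big(\omega(n)^2\min\{e^{hn/2},\ \sqrt{n+1}\,e^{hn/4}/\theta\}\big).
\]
\end{Proposition}

\begin{proof}
Let $n_1=\lceil n/2\rceil$ and $n_2=\lfloor n/2\rfloor$. Apply (T1) to the pairs $(F_vb,F_{v'}^\T c)$ with $v\in\cL_{n_1}$ and $v'\in\cL_{n_2}$. Put $x(v)=SF_vb$ and $y(v')=SF_{v'}^\T c$, extended by zero outside $\cL$. Then $\hat f(vv')=y(v')^\T x(v)$ has the required accuracy, and $x,y$ have $\ell=O((n+1)/\theta^2)$ components.

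Alternatively, $x(v)=(c^\T F_{vv'}b)_{v'\in\cL_{n_2}}$ and $y(v')=e_{v'}$ give an exact factorization with $\ell=|\cL_{n_2}|$. Use the smaller $\ell$. By Lemma~\ref{lem:layer} and \eqref{eq:omega}, the width is at most
\[
\max_{i,j}\sqrt{\ell\,|\cL_j|\,|\cL_{n_i-j}|}\le\omega(n)\sqrt\ell\,e^{h(n+1)/4}.\qedhere
\]
\end{proof}

We must turn such realizations into a continuous-time LSS, which has no clock and no state resets. Let $\mathcal F$ be a space of dimension $d$ that is a sum of spaces of the form $\{e^{-at}p(t):\deg p\le k\}$ with $a>0$.

\begin{Lemma}\label{lem:lift}
Let $G_q(t)$ be strictly lower triangular $\rho\times\rho$ matrices and $\beta_q(t)$ row vectors, all with entries in $\mathcal F$. Let $\xi\in\R^\rho$ and $\delta>0$. There is a quadratically stable LSS of order $Dd\rho$ whose kernel is within $\delta$ of
\begin{equation}\label{eq:target}
\beta_{q_k}(t_k)G_{q_{k-1}}(t_{k-1})\cdots G_{q_1}(t_1)\xi
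\end{equation}
on all segments whose interior runs last at least $1$.
\end{Lemma}

\begin{proof}
Collect the basis functions $e^{-at}t^j/j!$ of $\mathcal F$ in a vector $\varphi(t)$. Then $\varphi(t)=e^{H_0t}\varphi(0)$, with $H_0$ lower triangular and negative on the diagonal. On $Y=\R^\rho\otimes\R^d$ put $H=I\otimes H_0$. Since $G_q(t)$ and $\beta_q(t)$ are linear in $\varphi(t)$, there are linear maps $R_q$ and $c_q$ with
\begin{align*}
R_q(x\otimes\varphi(t))&=G_q(t)x\otimes\varphi(0),\\
c_q(x\otimes\varphi(t))&=\beta_q(t)x .
\end{align*}
Each $R_q$ strictly raises the index in $\R^\rho$.

The state space is $Y^D$, with inclusions $J_q:Y\to Y^D$. Define $S_q:Y^D\to Y$ by $S_qJ_q=I$ and $S_qJ_{q'}=R_{q'}$ for $q'\ne q$. For $\nu>0$ let
\begin{align*}
\bar A_q&=J_qHS_q-\nu(I-J_qS_q),\\
\bar B_q&=J_q(\xi\otimes\varphi(0)),\qquad\bar C_q=c_qS_q .
\end{align*}
Because $S_qJ_q=I$,
\begin{equation}\label{eq:split}
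e^{\bar A_qt}=J_qe^{Ht}S_q+e^{-\nu t}(I-J_qS_q).
\end{equation}
If every factor of the kernel is replaced by the first term of \eqref{eq:split}, the result is exactly \eqref{eq:target}. In the first and last runs the second term is annihilated by $\bar B_{q_1}$ and $\bar C_{q_k}$. In interior runs it is $O(e^{-\nu})$.

The first terms are bounded uniformly in $t\ge0$. A product of $\rho+1$ consecutive first terms contains $\rho$ factors $R_q$, so it vanishes. Hence, as $\nu\to\infty$, products of at most $\rho+1$ interior factors converge uniformly, and those of exactly $\rho+1$ factors tend to zero. Cutting a longer product into such blocks shows that the kernel converges to \eqref{eq:target} uniformly in $k$ as well.

Finally, order the coordinates by the index in $\R^\rho$, then by the copy of $Y$, then by the index in $\R^d$. All $\bar A_q$ are then lower triangular with negative diagonal. A diagonal scaling makes their off-diagonal entries arbitrarily small, which proves quadratic stability.
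\end{proof}

\begin{algorithm}[h]
\caption{Model reduction by sketching}\label{alg}
\begin{algorithmic}[1]
\STATE Compute $U$ with $p\le2D(K+1)$ orthonormal columns spanning all $A_q^jB_q$ and $(C_qA_q^j)^\T$, $j\le K$.
\STATE For each $n\le N$, approximate each entry of $w\mapsto U^\T F_wU$ on $\cL_n$ within $\delta/p$, using Proposition~\ref{pr:sketch}.
\STATE Form the direct sum $(\hat F_q,\hat B,\hat C)$ of the layered realizations, each attached to its entry.
\STATE For a small $\eta>0$ put $\hat G_q(t)=\sum_{j=1}^N\binom tj\eta^{t-j}\hat F_q^j$.
\RETURN the LSS of Lemma~\ref{lem:lift} for $\xi=e_1$ and
\begin{align*}
G_q(t)&=\begin{bmatrix}0&0\\ \hat BU^\T E_q(t)B_q&\hat G_q(t)\end{bmatrix},\\
\beta_q(t)&=\begin{bmatrix}C_qE_q(t)B_q&C_qE_q(t)U\hat C\end{bmatrix}.
\end{align*}
\end{algorithmic}
\end{algorithm}

\begin{Proposition}[Correctness of Algorithm \ref{alg}]\label{pr:alg}
Under clocked switching, in cases (F) and (I), the returned LSS is quadratically stable and satisfies $|g-\bar g|\le8\delta$ on the horizon. Its order is at most
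\begin{equation}\label{eq:order}
(N+K)^{O(1)}\omega(N)^2\max_{n\le N}\min\{e^{hn/2},\,e^{hn/4-\lambda n}/\delta\}.
\end{equation}
\end{Proposition}

\begin{proof}
In Step 2, apply Proposition~\ref{pr:sketch} to the contractions $e^\lambda F_q$ with $\theta=\min\{1,\delta e^{\lambda n}/p\}$. For $n\le N$ we have $1/\theta=O(pe^{-\lambda n}/\delta)$. There are $p^2(N+1)$ realizations, each with at most $N+1$ layers. The entries of $G_q$ and $\beta_q$ lie in a space $\mathcal F$ of dimension at most $K+N+2$. This gives \eqref{eq:order}.

By construction, $\|U^\T F_wU-\hat C\hat F_w\hat B\|\le\delta$ for $w\in\cL$ with $|w|\le N$, and $\hat F_w=0$ for $|w|>N$. For an integer $m\ge1$,
\[
\hat G_q(m)-\hat F_q^m=\sum_{1\le j\le\min\{m-1,N\}}\binom mj\eta^{m-j}\hat F_q^j ,
\]
which tends to zero as $\eta\to0$, uniformly in $m$. Products of more than $N$ matrices $\hat G_q$ vanish. So for small $\eta$ and $k\ge2$, the expression \eqref{eq:target} is within $\delta$ of
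\begin{equation}\label{eq:approx}
C_{q_k}E_{q_k}(t_k)\,U\hat C\hat F_w\hat BU^\T E_{q_1}(t_1)B_{q_1},
\end{equation}
with $w$ as in \eqref{eq:runs}.

Suppose $|w|\le N$. Replacing the two outer exponentials of $g$ by $E_q$ costs at most $3\delta$. The resulting outer vectors lie in $\operatorname{im}U$ and have norm at most $3/2$. Replacing $U^\T F_wU$ by $\hat C\hat F_w\hat B$ therefore costs at most another $3\delta$.

If $|w|>N$, we are in case (I). Then \eqref{eq:approx} vanishes and $|g|\le e^{-\lambda N}\le\delta$. For $k=1$, \eqref{eq:target} equals $C_{q_1}E_{q_1}(t_1)B_{q_1}$, which is within $\delta$ of $g$. In all cases Lemma~\ref{lem:lift} adds at most $\delta$.
\end{proof}

\section{Lower bounds}\label{s:lower}

In this section switching is clocked, $h>0$, $L\ge\pi+\lambda$, and $n\ge2$ is an integer with $n+2\le T$. Put
\[
c_\lambda=\min_{|\phi|\le\pi}\Big|\int_0^1e^{(-\lambda+i\phi)t}dt\Big|^2,\qquad\theta=\frac{\eps e^{\lambda n}}{c_\lambda}.
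\]
Then $0<c_\lambda\le1$ and $c_0=4/\pi^2$. We first embed every contractive function in a dissipative LSS.

\begin{Lemma}\label{lem:test}
There is a set $\cW\subseteq\cL_n$ with $|\cW|\ge e^{hn}/D^2$ and the following property. For every contractive $f$ on $Q^n$ there is $\Sigma_f\in\cC(\lambda,L)$ such that any approximation of order $r$ and error at most $\eps$ yields $\bar F_q\in\R^{r\times r}$ and $\bar b,\bar c\in\R^r$ with
\begin{equation}\label{eq:test}
|\bar c^\T\bar F_w\bar b-f(w)|\le\theta\qquad(w\in\cW).
\end{equation}
If the approximation has a certificate of rate $\bar\lambda\in[0,\lambda]$ and gain $M$, we can take the $\bar F_q$ to be contractions and
\[
|\bar b||\bar c|\le M':=Me^{(\lambda-\bar\lambda)n}/c_\lambda .
\]
\end{Lemma}

\begin{proof}
By pigeonhole there are modes $q_-,q_+$ for which $\cW=\{w:q_-wq_+\in\cL_{n+2}\}$ has the stated size.

Let $(F_q,b,c)$ be a contractive realization of $f$ on a space $X$. On $X^{n+1}$ use the dilation of \cite{egervary}, namely the orthogonal map
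\[
O_q(x_0,\dots,x_n)=(x_0',x_1',x_1,\dots,x_{n-1}),
\]
where
\begin{align*}
x_0'&=F_qx_0+(I-F_qF_q^\T)^{1/2}x_n,\\
x_1'&=(I-F_q^\T F_q)^{1/2}x_0-F_q^\T x_n .
\end{align*}
Place $b$ and $c$ in the first component. Starting from $b$, the last component is zero before each of the first $n$ steps. Hence $c^\T O_wb=f(w)$ for $|w|=n$.

Replace $O_q$ by $O_q\oplus O_q$, padding $b,c$ with zeros. Then $O_q$ has determinant one, so $O_q=e^{\Omega_q}$ with $\Omega_q$ skew-symmetric and $\|\Omega_q\|\le\pi$. Define $\Sigma_f$ by
\begin{gather*}
A_q=\Omega_q-\lambda I,\qquad I_q=\textstyle\int_0^1e^{A_qt}dt,\\
B_q=\sqrt{c_\lambda}\,I_q^{-1}b,\qquad C_q=\sqrt{c_\lambda}\,c^\T I_q^{-1}.
\end{gather*}
The matrix $I_q$ is normal, so $\|I_q^{-1}\|\le c_\lambda^{-1/2}$ and $\Sigma_f\in\cC(\lambda,L)$.

Apply the modes $q_-wq_+$ and the input $u=1_{[0,1]}$. The integral of $y$ over $[n+1,n+2]$ is $c_\lambda e^{-\lambda n}f(w)$, and that of $\bar y$ differs from it by at most $\eps$. So \eqref{eq:test} holds with $\bar F_q=e^{\bar A_q+\bar\lambda I}$ and
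\begin{align*}
\bar b&=\int_0^1e^{\bar A_{q_-}t}\bar B_{q_-}dt,\\
\bar c^\T&=\frac{e^{(\lambda-\bar\lambda)n}}{c_\lambda}\int_0^1\bar C_{q_+}e^{\bar A_{q_+}t}dt .
\end{align*}
Without a certificate take $\bar\lambda=\lambda$. With one, work in its coordinates.
\end{proof}

\subsection{Arbitrary reduced models}

\begin{Proposition}\label{pr:count}
Uniformly in $\theta\le1/2$,
\[
r(T,\eps)\ge e^{-o(n)}\min\{e^{hn/2},\ e^{hn/4}/\theta\}.
\]
\end{Proposition}

\begin{proof}
View $\cW$ as a set of positions in a matrix indexed by $\cL_{\lceil n/2\rceil}\times\cL_{\lfloor n/2\rfloor}$. Let $m$ be the larger side, so that $m=e^{hn/2+o(n)}$. Put
\[
k=\min\Big\{m,\ \max\Big\{1,\Big\lfloor\frac{\theta^{-2}}{4\log4m}\Big\rfloor\Big\}\Big\}.
\]
Partition the positions into $m$ cyclic diagonals. The $k$ diagonals that meet $\cW$ most often contain a set $\mathcal E\subseteq\cW$, with at most $k$ positions in each row and column, such that
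\[
|\mathcal E|\ge k|\cW|/m\ge e^{-o(n)}\min\{e^{hn},\,e^{hn/2}\theta^{-2}\}.
\]

Let $\tau=1$ if $k=1$, and $\tau=\sqrt{2k\log4m}$ otherwise. In both cases $\theta<1/\tau$. By (T3), or trivially if $k=1$, at least half of the sign matrices supported on $\mathcal E$ have norm at most $\tau$. By Lemma~\ref{lem:layer}, each of them, divided by $\tau$, defines a contractive function. Then \eqref{eq:test} forces $\bar c^\T\bar F_w\bar b$ to have the prescribed sign at every $w\in\mathcal E$.

Let $r=r(T,\eps)$, and pad smaller realizations with zeros. The $|\mathcal E|$ polynomials $\bar c^\T\bar F_w\bar b$ have degree $n+2$ in $d=Dr^2+2r$ variables, and they take at least $2^{|\mathcal E|-1}$ sign patterns. By (T2), either $|\mathcal E|<d$ or
\[
2^{|\mathcal E|-1}\le(4e(n+2)D^n)^d .
\]
In both cases $|\mathcal E|=O(nr^2)$.
\end{proof}

\subsection{Certified reduced models}

Counting cannot give more than Proposition~\ref{pr:count}, since $r$ states come with about $r^2$ parameters. The next lemma shows that contractions on $\R^r$ can distinguish only about $r$ prefixes.

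\begin{Lemma}\label{lem:rac}
Let $\cV,\cZ$ be finite sets and $\eta\ge0$. Let $\chi:\cV\times\cZ\to[-1,1]$ satisfy $|\E_z\chi(v,z)\chi(v',z)|\le\eta$ for $v\ne v'$. If $x_v,y_v\in\R^r$ have norm at most one and the $G_z$ are contractions, then
\[
|\E_{v,z}\,\chi(v,z)\,y_v^\T G_zx_v|\le\sqrt{r/|\cV|+\eta}.
\]
\end{Lemma}

\begin{proof}
Let $X,Y$ have columns $x_v,y_v$, and let $D_z=\operatorname{diag}(\chi(\cdot,z))$. The singular value decomposition gives $X=PX_0$, where
\[
P=(XX^\T)^{1/4},\qquad X_0^\T X_0=\Gamma:=(X^\T X)^{1/2}.
\]
Here $\|P\|_4^4=\|\Gamma\|_2^2=\sum_v|x_v|^2\le|\cV|$. Factor $Y=P'Y_0$ in the same way, with $Y_0^\T Y_0=\Gamma'$. H\"older's inequality for Schatten norms yields
\begin{align*}
\Big|\sum_v\chi(v,z)y_v^\T G_zx_v\Big|&\le\|XD_zY^\T\|_1\\
&\le|\cV|^{1/2}\|X_0D_zY_0^\T\|_2 .
\end{align*}
Moreover,
\begin{align*}
\E_z\|X_0D_zY_0^\T\|_2^2&=\sum_{v,v'}\E_z[\chi(v,z)\chi(v',z)]\,\Gamma_{vv'}\Gamma'_{vv'}\\
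&\le\sum_v\Gamma_{vv}\Gamma'_{vv}+\eta\|\Gamma\|_2\|\Gamma'\|_2 .
\end{align*}
Let $\Pi$ be the orthogonal projector onto $\operatorname{im}\Gamma$, which has rank at most $r$. Then
\[
\Gamma_{vv}=\langle\Gamma e_v,\Pi e_v\rangle\le|x_v||\Pi e_v|,
\]
so $\sum_v\Gamma_{vv}^2\le r$. The same holds for $\Gamma'$. Therefore $\E_z\|X_0D_zY_0^\T\|_2^2\le r+\eta|\cV|$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{Proposition}\label{pr:cert}
Let $n$ be even, $\theta\le1/2$, $M\ge1$ and $0\le\bar\lambda\le\lambda$, and let $M'$ be as in Lemma~\ref{lem:test}. For some $\Sigma\in\cC(\lambda,L)$, every approximation with error at most $\eps$ and a certificate of rate $\bar\lambda$ and gain $M$ has order
\[
r\ge e^{hn/2-o(n)}(M')^{-6},
\]
where $o(n)$ is uniform in $\theta$ and $M'$.
\end{Proposition}

\begin{proof}
Put $\alpha=D^{-2}\omega(n)^{-4}$ and $\eta=\alpha^2/(8M'^2)$. Let $j$ be the least integer with $e^{hj}\ge4\eta^{-2}n\log D$. Then $j\ge1$ and $e^{hj}\le e^{o(n)}M'^4$. If $j\ge n/2$, the claim follows from $r\ge1$, which holds for the contractive function $f=1$.

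Otherwise let $\cV=\cL_{n/2-j}$ and $\cZ=\cL_j$. By \eqref{eq:omega}, $\cW$ has density at least $\alpha$ in $\cV\times\cZ\times\cZ\times\cV$. For permutations $\pi_1$ of $\cV$ and $\pi_2$ of $\cZ$, write
\[
w(v,z)=v\,z\,\pi_2(z)\,\pi_1(v).
\]
Averaging over the permutations, we can fix them so that $w(v,z)\in\cW$ for at least a fraction $\alpha$ of the pairs $(v,z)$. Let $\chi(v,z)$ be an independent uniform sign on these pairs, and zero on the others.

For $v\ne v'$, Hoeffding's inequality bounds the probability of $|\E_z\chi(v,z)\chi(v',z)|>\eta$ by $2e^{-|\cZ|\eta^2/2}\le2D^{-2n}$. A union bound gives a choice of $\chi$ that satisfies the hypothesis of Lemma~\ref{lem:rac}.

Define $f(w(v,z))=\chi(v,z)$, and $f=0$ on all other words. The matrix of $f$ at the middle cut has at most one nonzero entry in each row and column. So $f$ is contractive by Lemma~\ref{lem:layer}. Take $\Sigma=\Sigma_f$, and apply Lemma~\ref{lem:rac} with
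\[
x_v=\frac{\bar F_v\bar b}{|\bar b|},\quad G_z=\bar F_{z\pi_2(z)},\quad y_v=\frac{\bar F_{\pi_1(v)}^\T\bar c}{|\bar c|}.
\]
Together with \eqref{eq:test} this gives
\[
\frac\alpha2\le\E_{v,z}\,\chi(v,z)\,\bar c^\T\bar F_{w(v,z)}\bar b\le M'\sqrt{r/|\cV|+\eta}.
\]
Hence $r\ge\eta|\cV|\ge\eta e^{hn/2-hj}$, which is the claim.
\end{proof}

\subsection{The exponents}

\begin{proof}[Proof of Theorem \ref{th:finite}]
For the upper bounds use Propositions~\ref{pr:krylov} and~\ref{pr:alg} with $\delta=\eps/T^3$. For the lower bounds let $n$ be the largest even integer with $n+2\le T$. Since $\theta\le\pi^2/20<1/2$, Propositions~\ref{pr:count} and~\ref{pr:cert} apply.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:infinite}]
The two lines $\gamma x/2$ and $\gamma x/4+1-x$ cross at $x=4/(\gamma+4)$. Comparing this point with $x=1$ gives
\begin{equation}\label{eq:kappa}
\max_{0\le x\le1}\min\{\gamma x/2,\ \gamma x/4+1-x\}=\kappa(\gamma).
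\end{equation}

Fix $0<\zeta<\lambda$. Apply Proposition~\ref{pr:alg} to $(A_q+\zeta I,B_q,C_q)\in\cC(\lambda-\zeta,L+\zeta)$ with $\delta=\zeta\eps/8$, and subtract $\zeta I$ from the resulting $\bar A_q$. Then $|g-\bar g|\le\zeta\eps e^{-\zeta(t-s)}$, so the error is at most $\eps$. By \eqref{eq:order} and \eqref{eq:kappa}, the order is at most $\eps^{-\kappa(h/(\lambda-\zeta))+o(1)}$. Now let $\zeta\to0$.

For the matching lower bound, let $x$ attain the maximum in \eqref{eq:kappa}. Apply Proposition~\ref{pr:count} with $n=\lfloor x\lambda^{-1}\log(c_\lambda/(2\eps))\rfloor$, for which $\theta\le1/2$ and $\theta=\eps^{1-x+o(1)}$.

Proposition~\ref{pr:krylov} with $\delta=\eps/\log^3(1/\eps)$ bounds $r_M$ from above. For the lower bounds, apply Proposition~\ref{pr:cert} with the largest even $n$ for which $\theta\le1/2$. Then $e^{hn/2}=\eps^{-\gamma/2+o(1)}$. Finally, $M'=O(1)$ if $\bar\lambda=\lambda$, and $M'=O(1/\eps)$ if $\bar\lambda=0$.
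\end{proof}

\section{An example with an exponential gap}\label{s:example}

We prove Theorem~\ref{th:gap}, with $Q=\{0,1\}$. A list of vectors $S\in\mathbb F_2^m$ has \emph{bias} $\theta$ if $|\E_S(-1)^{\langle S,v\rangle}|\le\theta$ for every $v\ne0$. By Hoeffding's inequality and a union bound, such lists exist for every length at least $2(m+1)/\theta^2$.

\emph{The function.}
Let $j$ be least with $2^j\ge128(m+1)$, and let $(S_z)_{z\in Q^j}$ have bias $1/8$. For $v,v'\in Q^m$ and $z,z'\in Q^j$ put $\chi(v,z)=(-1)^{\langle S_z,v\rangle}$ and
\[
f_0(vzz'v')=\begin{cases}\chi(v,z),&z'=z\text{ and }v'=v,\\0,&\text{otherwise.}\end{cases}
\]
This function is contractive by Lemma~\ref{lem:layer}. Let $f$ be the product of $2m$ copies of $f_0$ on consecutive blocks of letters. Its words have length $n=4m(m+j)$. Concatenating the realizations shows that $f$ is contractive.

To approximate $f$, replace the test $v'=v$ in each block by $\E_S(-1)^{\langle S,v+v'\rangle}$, taken over a list of bias $\eps$ and length $O(m/\eps^2)$. The result $\hat f$ equals $f$ where $f\ne0$, and has modulus at most $\eps$ elsewhere. Sum over $S$ and over the common value of $z,z'$. This writes each block of $\hat f$ as a sum of $O(m^2/\eps^2)$ products of one-letter functions. Hence $\hat f$ has width $O(m^2/\eps^2)$.

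\emph{The system.}
Put $\Delta=2048(n+2)$ and $N=(n+1)\Delta=O(m^4)$. Insert identity steps into a contractive realization of $f$, so that it reads $N$ letters and uses only those in positions $\Delta,2\Delta,\dots,n\Delta$. Call the result $(F_q,b,c)$, and define $\Sigma_m$ by
\[
A_q=F_q-I,\qquad B_q=b,\qquad C_q=c^\T .
\]
For $x=(x_0,\dots,x_N)$ we have
\[
2x^\T A_qx\le2\sum_{i<N}|x_i||x_{i+1}|-2|x|^2\le-|x_0|^2-|x_N|^2 .
\]
Thus $\Sigma_m\in\cC(0,2)$ and $\frac d{dt}|x|^2\le u^2-y^2$.

Let $\tau_1<\tau_2<\cdots$ be the points of a Poisson process of rate one. The Peano--Baker series for $\Phi$ gives, for every switching signal,
\begin{equation}\label{eq:poisson}
g(t,s)=\E\big[1_{\{\tau_N\le t-s<\tau_{N+1}\}}\,f(w_s)\big],
\end{equation}
where $w_s=\sigma(s+\tau_\Delta)\,\sigma(s+\tau_{2\Delta})\cdots\sigma(s+\tau_{n\Delta})$.

\begin{proof}[Proof of Theorem \ref{th:gap}]
1) Apply the same construction to $\hat f$. The resulting LSS has order $O(m^6/\eps^2)$. Its state matrices are triangular with diagonal $-1$, so it is quadratically stable. By \eqref{eq:poisson}, the kernels differ by at most $\eps e^{-(t-s)}(t-s)^N/N!$, and this function of $t-s$ has integral $\eps$.

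2) Take $w=w_1\cdots w_n$ with $f(w)=\pm1$. Let $\sigma=w_i$ on $((i-\frac12)\Delta,(i+\frac12)\Delta]$ for $i=1,\dots,n$, and $\sigma=0$ elsewhere. Let $u=1_{[0,\Delta/4]}$, and let $Y$ be the integral of $y$ over $\mathcal I=(N-\Delta/2,N+\Delta/2]$.

By Kolmogorov's inequality, $|\tau_k-k|\le\Delta/8$ holds for all $k\le N+1$, except with probability at most $64(N+1)/\Delta^2\le1/32$. On this event, every $s\in[0,\Delta/4]$ satisfies $w_s=w$ and $[s+\tau_N,s+\tau_{N+1}]\subseteq\mathcal I$. The gap $\tau_{N+1}-\tau_N$ has mean $1$ and second moment $2$. By \eqref{eq:poisson} and the Cauchy--Schwarz inequality,
\[
f(w)\int_{\mathcal I}g(t,s)\,dt\ge1-2\sqrt{2/32}=\tfrac12 .
\]
Hence $f(w)Y\ge\Delta/8$. An approximation with error at most $1/8$ has $|Y-\bar Y|\le\frac18\sqrt{\Delta/4}\sqrt\Delta$, so $f(w)\bar Y\ge\Delta/16$.

Suppose that the approximation has order $r\le2^{m-3}$ and a certificate of rate $0$ and gain $M$. In the coordinates of the certificate, $\bar Y=\bar c^\T\bar F_w\bar b$ with contractions $\bar F_q=e^{\Delta\bar A_q}$. Here $\bar b$ is the state at time $\Delta/2$ and $\bar c^\T=\int_0^\Delta\bar C_0e^{\bar A_0t}dt$. Splitting into unit intervals gives $|\bar b|\le M_1\Delta/4$ and $|\bar c|\le M_2\Delta$.

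Now average over all $w$ with $f(w)\ne0$. Their blocks are independent, so
\[
\E_wf(w)\bar F_w=H^{2m},\qquad H=\E_{v,z}\,\chi(v,z)\bar F_v\bar F_{zz}\bar F_v .
\]
For unit vectors $x,y$, apply Lemma~\ref{lem:rac} with $x_v=\bar F_vx$, $y_v=\bar F_v^\T y$ and $G_z=\bar F_{zz}$. It gives $\|H\|\le\sqrt{r2^{-m}+1/8}\le1/2$. Therefore
\[
\Delta/16\le M\Delta^24^{-m}/4,
\]
that is, $M\ge4^m/(4\Delta)$. Since $\Delta=O(m^2)$, this exceeds $2^m$ for large $m$.
\end{proof}

By Remark~\ref{rem:cert}, no orthogonal projection of $\Sigma_m$ reaches error $1/8$ with at most $2^{m-3}$ states. Neither does balanced truncation, for any Gramians whose generalized singular values are at most $2^m$.

\section{Conclusion}

For dissipative LSSs under clocked switching, the entropy of the admissible sequences and the decay rate determine the exponent of the worst-case reduced order. Krylov projection is optimal among models with a quadratic certificate of the same rate and bounded gain. Dropping the certificate doubles the horizon that a given order can cover, and on some systems it reduces an exponential order to a polynomial one.

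The results are asymptotic. The models of Algorithm~\ref{alg} can be very stiff, and we make no claim about their numerical performance at moderate orders. Under arbitrary switching our lower bounds hold with $h=\log D$, but we have not determined the exact exponents. The exact trade-off between order and gain in Proposition~\ref{pr:cert} also remains open.

\appendices
\section{Proof of Theorem \ref{th:dwell}}

\emph{Lower bounds.}
Take $\Delta=\pi/L<1$ as the clock period and put $n_0=\lceil1/\Delta\rceil$. Let $\mathcal X$ consist of the sequences in which every run except the first has at least $n_0$ letters. The corresponding signals have dwell time at least $1$.

Alternating runs with lengths in $\{n_0,\dots,n_0+m-1\}$ give at least $m^j$ words of length $j(n_0+m)$. With $m=\lceil n_0/\log n_0\rceil$ we get
\[
\frac h\Delta\ge\frac{\log m}{(n_0+m)\Delta}=(1-o(1))\log L .
\]
Rescale time, replacing $A_q$ by $\Delta A_q$ and keeping $B_q,C_q$. The class becomes $\cC(0,\pi)$, the horizon becomes $T/\Delta$, and the error becomes $\eps/\Delta\le1/5$. A certificate of gain $M$ becomes one of gain $M/\Delta$. Theorem~\ref{th:finite} now gives both lower bounds.

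\emph{Upper bounds.}
Fix $L\ge1$, let $T$ be large, and put $\delta=\eps/T^3$ and $K=\lceil4(L+1)T\rceil$. For $\mu=(q_1,t_1)\cdots(q_j,t_j)$ of duration at most $T$, define
\[
E(\mu)=e^{-\sum_lt_l}\sum_{i_1+\dots+i_j\le K}\ \prod_{l=j}^{1}\frac{t_l^{i_l}}{i_l!}(A_{q_l}+I)^{i_l}.
\]
This differs from the transition matrix by at most $2^{-K}e^{2(L+1)T}\le\delta$.

The words $(q_1,i_1)\cdots(q_j,i_j)$ with $\sum_li_l\le K$ form a factor-closed language over $Q\times\{0,\dots,K\}$. It has $m_j=D^j\binom{K+j}j$ words of length $j$, and $m_j$ increases with $j$. For an absolute constant $c_*$ and $x\in\{\frac14,\frac12\}$,
\begin{equation}\label{eq:mj}
m_j\le(c_*DL)^{xT+3}\qquad(j\le xT+3).
\end{equation}

A segment of duration at most $T/2$ has at most $j=\lfloor T/2\rfloor+2$ runs. Let $\operatorname{im}V$ be spanned by $A_wB_q$ and $(C_qA_w)^\T$ for all $q$ and all $w=q_1^{i_1}\cdots q_j^{i_j}$ with $\sum_li_l\le K$. These words form a nice selection in the sense of \cite{source}. Lemma~\ref{lem:proj}, with $\tau=T$ and $\delta'=\delta$, gives error at most $\eps$. The order is at most $2Dm_j$, so \eqref{eq:mj} proves the bound on $r_M$.

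To bound $r$, fix the number $k$ of runs, $2\le k\le T+2$. Split $\mu=\mu'\mu''$ after $\lceil k/2\rceil$ runs, and put
\[
x(\mu')=E(\mu')B_{q_1},\qquad y(\mu'')=(C_{q_k}E(\mu''))^\T .
\]
These vectors have norm at most $2$, and $|y^\T x-g|\le3\delta$. They span a space of dimension $e^{O(T)}$, and they are $e^{O(T)}$-Lipschitz in the run lengths.

Apply (T1), with $\theta=\delta$, to two families of pairs. The first consists of the pairs $(e,e)$ from an orthonormal basis of this space. The second consists of the pairs $(x(\mu'),y(\mu''))$ with run lengths on a grid of mesh $e^{-c'T}$. There are $e^{O(T^2)}$ pairs, so $S$ has $\ell=O(T^2/\delta^2)$ rows. The first family bounds the norm of $S$ on the space by $e^{O(T)}$. For a large constant $c'$, the second then gives $|\langle Sy,Sx\rangle-y^\T x|\le5\delta$ for all $\mu$ of duration at most $T$.

Expanding $E$, we obtain
\[
\langle Sy,Sx\rangle=\sum_{i_1,\dots,i_k}f_k\big((q_1,i_1)\cdots(q_k,i_k)\big)\prod_{l}t_l^{i_l}e^{-t_l},
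\]
where $f_k$ has the form required in part 1 of Lemma~\ref{lem:layer}. Its width is at most $\ell m_j$ with $j=\lceil k/4\rceil\le T/4+3$. For $k=1$, the function $C_{q_1}E(\mu)B_{q_1}$ has such an expansion with width one.

Let $(\hat F_{q,i},\hat b,\hat c)$ be the direct sum of layered realizations of all the $f_k$. Apply Lemma~\ref{lem:lift} with
\[
G_q(t)=\sum_{i=0}^Kt^ie^{-t}\hat F_{q,i},\quad\beta_q=\hat c^\T G_q,\quad\xi=\hat b .
\]
The resulting LSS is quadratically stable and has error at most $9\delta T\le\eps$. By \eqref{eq:mj}, its order is at most $T^{O(1)}(c_*DL)^{T/4}$. \qed

\begin{thebibliography}{99}
\bibitem{source} M.~Ba\c{s}tu\u{g}, M.~Petreczky, R.~Wisniewski, and J.~Leth. Model reduction by moment matching for linear switched systems. arXiv:1403.1734.
\bibitem{bt} M.~Petreczky, R.~Wisniewski, and J.~Leth. Balanced truncation for linear switched systems. \emph{Nonlinear Analysis: Hybrid Systems}, 10:4--20, 2013.
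\bibitem{cdc} M.~Ba\c{s}tu\u{g}, M.~Petreczky, R.~Wisniewski, and J.~Leth. Model reduction of linear switched systems by restricting discrete dynamics. arXiv:1409.1444.
\bibitem{bilinear} M.~Petreczky, R.~Wisniewski, and J.~Leth. Moment matching for bilinear systems with nice selections. arXiv:1605.04414.
\bibitem{gosea} I.~V. Gosea, M.~Petreczky, A.~C. Antoulas, and C.~Fiter. Balanced truncation for linear switched systems. arXiv:1712.02158.
\bibitem{pontes} I.~Pontes Duff, S.~Grundel, and P.~Benner. New Gramians for linear switched systems: reachability, observability, and model reduction. arXiv:1806.00406.
\bibitem{sva} B.~Balle, P.~Panangaden, and D.~Precup. Singular value automata and approximate minimization. arXiv:1711.05994.
\bibitem{stab} M.~Petreczky, J.-P. Ortega, F.~Rossmannek, and B.~Dar\'oczy. Stability of input-output maps and their minimal realizations in state-linear, state-affine, LPV, and linear switched systems. arXiv:2607.03849.
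\bibitem{srebro} N.~Srebro and A.~Shraibman. Rank, trace-norm and max-norm. In \emph{Proc. COLT}, 2005.
\bibitem{budz} S.~Budzinskiy. Entrywise tensor-train approximation of large tensors via random embeddings. arXiv:2403.11768.
\bibitem{cuchiero} C.~Cuchiero, L.~Gonon, L.~Grigoryeva, J.-P. Ortega, and J.~Teichmann. Discrete-time signatures and randomness in reservoir computing. arXiv:2010.14615.
\bibitem{warren} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133:167--178, 1968.
\bibitem{afr} N.~Alon, P.~Frankl, and V.~R\"odl. Geometrical realization of set systems and probabilistic communication complexity. In \emph{Proc. FOCS}, 1985.
\bibitem{antv} A.~Ambainis, A.~Nayak, A.~Ta-Shma, and U.~Vazirani. Dense quantum coding and a lower bound for 1-way quantum automata. arXiv:quant-ph/9804043.
\bibitem{nayak} A.~Nayak. Optimal lower bounds for quantum automata and random access codes. arXiv:quant-ph/9904093.
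\bibitem{kt} R.~K\"onig and B.~M. Terhal. The bounded-storage model in the presence of a quantum adversary. \emph{IEEE Trans. Inform. Theory}, 54:749--762, 2008.
\bibitem{naor} J.~Naor and M.~Naor. Small-bias probability spaces: efficient constructions and applications. \emph{SIAM J. Comput.}, 22:838--856, 1993.
\bibitem{jl} W.~B. Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.}, 26:189--206, 1984.
\bibitem{tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.
\bibitem{nisan} N.~Nisan. Lower bounds for non-commutative computation. In \emph{Proc. STOC}, 1991.
\bibitem{egervary} E.~Egerv\'ary. On the contractive linear transformations of $n$-dimensional vector space. \emph{Acta Sci. Math. (Szeged)}, 15:178--182, 1954.
\end{thebibliography}

\end{document}
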